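# Learning Gaussian Graphical Models under Total Positivity from Signs, with and without Subsampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Gaussian distribution that is multivariate totally positive of order 2 (MTP₂), two variables are adjacent exactly when all their partial correlations are positive. Wang, Roy and Uhler turned this fact into an estimator that reads only the signs of empirical partial correlations, each computed on a small random batch of the data. We ask whether the batches are needed and what they buy. For graphs of bounded degree we determine the optimal rate of sign testing on the full sample. With $N$ observations of $p$ variables, the weakest recoverable edge has partial correlation of order $\sqrt{\log p/\min(N,p)}$, provided $p\gtrsim\sqrt{N\log N}$. In lower dimensions recovery is impossible. For $p\ge N$, a deterministic sign test therefore attains the minimax rate, with no eigenvalue assumptions. We also show that the original procedure is consistent when a batch holds less than one third of the sample, and inconsistent when it holds more.

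## 1 Introduction

A Gaussian graphical model records which pairs of variables remain dependent after conditioning on all the others. Estimating its graph usually means deciding whether an empirical quantity is large, and this requires a threshold or a penalty.

Total positivity offers another route. Under MTP₂, every partial correlation along an edge is positive, while a non-edge has many partial correlations equal to zero. Wang, Roy and Uhler (2020), henceforth WRU, proposed deleting an edge as soon as one of its empirical partial correlations is negative. The difficulty is that these estimates are strongly correlated, so they may all be positive by chance. WRU therefore compute each one on a fresh batch of $N^\gamma$ observations, $3/4<\gamma<1$, and describe this device as critical. They prove consistency for edges of strength at least of order $\sqrt{\log p/N^{3/4}}$, which is larger than the information-theoretic limit $\sqrt{\log p/N}$.

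Each test in their procedure discards almost all of the data, and two runs on the same data can disagree. We ask what signs can achieve if no observation is discarded. The answer depends on how many *variables* are available, because conditioning on variables can take over the role of dropping observations. Our contributions are as follows.

1. We construct a deterministic, full-sample sign test. For bounded degree and $p\gtrsim\sqrt{N\log p}$, it recovers edges of strength of order $\sqrt{\log p/\min(N,p)}$, however ill-conditioned the covariance matrix is.
2. We prove that no fixed choice of conditioning sets improves either requirement by more than a constant factor.
3. We show that the critical batch size of the WRU procedure is $N/3$. With batches of size $N/4$, for example, it attains the rate $\sqrt{\log p/N}$ for bounded degree.

Batches thus give no gain in rate when $p\gtrsim N$. They gain a factor $\sqrt{N/p}$ when $\sqrt{N\log N}\lesssim p\lesssim N$, and they are indispensable below that range.

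## 2 Preliminaries and Related Work

**Gaussian graphical models:** Let $(X_1,\dots,X_p)\sim\mathcal N(0,\Sigma)$, with $p\ge3$ and $\Theta=\Sigma^{-1}$. The graph $G$ has an edge $ij$ when $\Theta_{ij}\neq0$. We write $\mathrm{adj}_i(G)$ for the neighbors of $i$, $d$ for the maximum degree, and $\rho_{ij\mid S}$ for the partial correlation given $X_S$. The strength of the weakest edge is
$$\kappa=\min_{ij\in G}\frac{|\Theta_{ij}|}{\sqrt{\Theta_{ii}\Theta_{jj}}},$$
with $\kappa=1$ if $G$ has no edges.

From $N$ independent observations we form the data columns $x_1,\dots,x_p\in\mathbb R^N$. Let $P_S$ be the orthogonal projection onto the span of $\{x_k:k\in S\}$. For $|S|\le N-2$, the empirical partial correlation $\hat\rho_{ij\mid S}$ has the sign of $\langle x_i,(I-P_S)x_j\rangle$.

**MTP₂ distributions:** The distribution is MTP₂ when $\Theta$ is an M-matrix, meaning that its off-diagonal entries are nonpositive. We assume this throughout and use three consequences.

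- **(P1)** For disjoint $V$ and $S$, the inverse of $\mathrm{Cov}(X_V\mid X_S)$ is an M-matrix. In particular, all population regression coefficients are nonnegative (Karlin and Rinott, 1983).
- **(P2)** If $ij\in G$, then $\rho_{ij\mid S}\ge\kappa$ for every $S\subseteq[p]\setminus\{i,j\}$ (WRU, Lemma D.1).
- **(P3)** Every positive definite M-matrix $\Omega$ satisfies $\Omega\preceq2\,\mathrm{diag}(\Omega)$. Also, $d\kappa^2\le1$.

Both parts of (P3) are known; for the second see Kelner et al. (2020). To verify them, rescale the matrix to $I-A$ with $A\ge0$ entrywise. Positive definiteness and the Perron–Frobenius theorem give $\|A\|<1$, so each row of $A$ also has Euclidean norm below one.

**Sign tests:** A *sign rule* $\mathcal F$ assigns to each pair a family $\mathcal F_{ij}$ of subsets of $[p]\setminus\{i,j\}$ of size at most $N-2$, fixed before the data are seen. It returns
$$\hat G_{\mathcal F}=\{ij:\ \hat\rho_{ij\mid S}\ge0\text{ for all }S\in\mathcal F_{ij}\},$$
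where every coefficient uses all $N$ observations. This is a graphical analogue of extreme bounds analysis (Leamer, 1985). A sign rule sees only signs of almost-principal minors of the sample covariance matrix. Boege et al. (2019) study such sign patterns algebraically as oriented gaussoids. Hu and Yang (2026) show that, for a fixed sample, a single covariate from a sufficiently large pool can reverse the sign of a regression coefficient. These works do not address graph recovery from samples.

The closest earlier work is the *WRU procedure with batch size $M$*. It starts from the complete graph $\hat G$. At level $\ell=0,1,\dots$ it considers each ordered adjacent pair $(i,j)$, each $S\subseteq\mathrm{adj}_i(\hat G)\setminus\{j\}$ of size $\ell$, and each further node $k$. It deletes $ij$ at once if $\hat\rho_{ij\mid S\cup\{k\}}$ is negative on a fresh uniformly random set of $M$ observations. The guarantee of WRU assumes bounded degree, bounded restricted eigenvalues and $p\ge N^{1/8}+d+2$. It is informative when $N\gtrsim(\kappa^{-2}\log p)^{4/3}+(\log p)^9$.

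**Estimators that use magnitudes:** Likelihood methods under MTP₂ are studied by Slawski and Hein (2015), Lauritzen et al. (2019) and Soloff et al. (2020). Any estimator of $G$ needs $N\gtrsim\kappa^{-2}\log p$ (Wang et al., 2010). Kelner et al. (2020) attain this bound under MTP₂, without condition number assumptions, by best-subset regression. For bounded $d$ and $p\ge N$, we attain it from full-sample signs alone.

## 3 Algorithm and Consistency Guarantees

Put $C_0=10^{10}$, a value that we have not tried to optimize, and
$$n=\min\{p-2,\lfloor N/16\rfloor\},\qquad b=\Big\lceil \frac{C_0N\log p}{n}\Big\rceil,\qquad w=\lfloor n/b\rfloor .$$
For each pair $ij$, cut the first $bw$ elements of $[p]\setminus\{i,j\}$ into $b$ blocks of size $w$. Let $\mathcal T_{ij}$ consist of the $2^b$ unions of blocks.

> **Algorithm 1** Sign testing without batches
>
> **Input:** Data columns $x_1,\dots,x_p$. **Output:** A graph $\hat G$.
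>
> 1. Let $\hat G$ be the complete graph.
> 2. For $\ell=0,1,\dots,\lfloor N/4\rfloor$, and for each edge $ij$ of $\hat G$ in turn, delete $ij$ if $\hat\rho_{ij\mid S\cup T}<0$ for some $T\in\mathcal T_{ij}$ and some $S\subseteq(\mathrm{adj}_i(\hat G)\cup\mathrm{adj}_j(\hat G))\setminus\{i,j\}$ with $|S|=\ell$.

The search over $S$ follows WRU and the PC algorithm (Spirtes et al., 2000). The new ingredient is the large set $T$. As Fisher (1924) observed, conditioning on a variable costs one observation, since it removes one direction from $\mathbb R^N$. Different sets $T$ can therefore act like different batches. By (P2), they never push the partial correlation of a true edge below $\kappa$.

We need two conditions, in which $C$ is a sufficiently large absolute constant.

**Condition 3.1.** $\displaystyle \kappa^2\ge C\Big(\frac{d+1}{N}+\frac1p\Big)\log p$.

**Condition 3.2.** $p^2\ge CN\log p$.

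When $p\ge N$, the first condition amounts to $N\gtrsim(d+1)\kappa^{-2}\log p$ and implies the second.

**Theorem 3.3.** *Under Conditions 3.1 and 3.2, Algorithm 1 returns $G$ with probability at least $1-4/p$. So does the sign rule*
$$\mathcal F_{ij}=\{S\cup T:\ S\subseteq[p]\setminus\{i,j\},\ |S|\le2d,\ T\in\mathcal T_{ij}\}.$$

*Remark 3.1.* Algorithm 1 needs neither $d$ nor $\kappa$, and $d$ may grow. On the event of the theorem it performs $p^{2d+O(1+N/p)}$ tests. The constants are very large, so the algorithm serves to establish the rate. For computation, Theorem 4.5 is the more useful result.

**Proof of Theorem 3.3:** We treat the two kinds of error separately. The supporting proofs are in the appendices.

**Theorem 3.4** (False negatives). *Under Conditions 3.1 and 3.2, with probability at least $1-1/p$, we have $\hat\rho_{ij\mid S\cup T}>0$ for all $ij\in G$, all $|S|\le2d$ and all $T\in\mathcal T_{ij}$.*

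**Theorem 3.5** (False positives). *For $ij\notin G$, let $S_{ij}=\mathrm{adj}_i(G)\cup\mathrm{adj}_j(G)$. Under Conditions 3.1 and 3.2, with probability at least $1-3/p$, every $ij\notin G$ has some $T\in\mathcal T_{ij}$ with $\hat\rho_{ij\mid S_{ij}\cup T}<0$.*

The obstacle to Theorem 3.5 is collinearity. In a general Gaussian model, all sets of variables of a given size can span nearly the same subspace. The key lemma shows that total positivity rules this out.

**Lemma 3.6.** *Assume Conditions 3.1 and 3.2. Let $ij\notin G$, $S=S_{ij}$ and $q=\lfloor b/400\rfloor$. With probability at least $1-p^{-3}$ over the columns other than $x_i,x_j$, there are $K=2^q$ sets $T_1,\dots,T_K\in\mathcal T_{ij}$ such that*
$$\|P_{S\cup T_a}-P_{S\cup T_{a'}}\|_F^2\ge qw/40\qquad(a\ne a').$$

Separated subspaces give test statistics whose correlations are bounded away from one. We then apply the following orthant bound. It combines Slepian's inequality with the classical behavior of equicorrelated normal variables (see Rinott and Rotar, 2001).

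**Lemma 3.7.** *Let $Z_1,\dots,Z_K$ be centered jointly Gaussian variables with pairwise correlations at most $\rho\in(0,1)$. For $\varepsilon\in(0,1)$ and $K\ge K_0(\varepsilon)$,*
$$\Pr(Z_1,\dots,Z_K\ge0)\le K^{-(1-\varepsilon)(1-\rho)/\rho}+\exp(-K^{\varepsilon/2}).$$

*Proof of Theorem 3.3.* Suppose the events of Theorems 3.4 and 3.5 both hold. The claim about the sign rule is then immediate. Algorithm 1 deletes no true edge through level $2d\le N/4$. A non-edge $ij$ that survives to level $|S_{ij}|\le2d$ is therefore tested with $S=S_{ij}$ and deleted. Hence $\hat G=G$ after level $2d$, and at later levels no set $S$ is eligible. ∎

## 4 Limits of Sign Testing

In this section $p\to\infty$, and $N$ and the model depend on $p$.

### 4.1 Without Batches

We first show that Condition 3.2 is necessary up to its constant.

**Theorem 4.1.** *Let $\Theta=I$ and $p/\sqrt{N\log p}\to\theta\in[0,\infty)$. The probability that some pair $ij$ satisfies $\hat\rho_{ij\mid S}>0$ for every $S\subseteq[p]\setminus\{i,j\}$ tends to one if $\theta<2\pi$, and to zero if $\theta>2\pi$.*

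For $\theta<2\pi$, any procedure that deletes an edge only after finding a negative full-sample partial correlation for it must therefore fail on the empty graph. This includes adaptive procedures.

The term $1/p$ in Condition 3.1 is also necessary.

**Theorem 4.2.** *There is an absolute constant $c>0$ such that the following holds when $\log p=o(N)$. For every sequence of sign rules $\mathcal F$, there are MTP₂ models with*
$$\kappa^2\ge\frac{c\log p}{\min(N,p)}\qquad\text{and}\qquad\Pr(\hat G_{\mathcal F}=G)\to0 .$$
*Their graphs are forests with $d\le3$, and $\Sigma_{kk}\Theta_{kk}\le9$ for all $k$.*

Both kinds of error are governed by the Vapnik–Chervonenkis (VC) dimension of the families $\mathcal F_{ij}$. Recall that a family *shatters* $W$ if every subset of $W$ is the intersection of $W$ with a member of the family. Its VC dimension is the largest size of a shattered set. A family of small VC dimension cannot change an inner product by much.

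**Lemma 4.3.** *Let $\Theta=I$ and $p\le N$. Suppose $\mathcal F_{ij}$ has VC dimension at most an integer $v\in[\log p,p]$. For an absolute constant $C_1$, with probability at least $1-2p^{-3}$,*
$$\langle x_i,P_Sx_j\rangle\le C_1\sqrt{vp}\qquad\text{for all }S\in\mathcal F_{ij}.$$

A family of large VC dimension destroys a true edge.

**Lemma 4.4.** *There are absolute constants $c_1,c_2>0$ with the following property. Suppose $p\le c_1N$, some $\mathcal F_{ij}$ shatters a set of size $v\to\infty$, and $0<\kappa_0\le\min\{1/10,\,c_2\sqrt{v/N}\}$. Then there is an MTP₂ forest model with $d\le3$, $\max_k\Sigma_{kk}\Theta_{kk}\le9$ and $\kappa\ge\kappa_0$ in which $ij\in G$ but $\Pr(ij\in\hat G_{\mathcal F})\to0$.*

The largest spurious inner product is about $2\sqrt{N\log p}$. Reversing it requires $v\gtrsim N\log p/p$, and edges with $\kappa^2\lesssim v/N$ can then be lost. Appendix F gives the details.

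### 4.2 With Batches

**Theorem 4.5.** *Run the WRU procedure with batch size $M$, where $\log p=o(M)$ and $M/N\to\alpha\in[0,1]$.*

*(a) If $\alpha<1/3$, $d\le p/2$ and $\kappa^2\ge16(d+1)(\log p)/M$, it returns $G$ with probability tending to one.*

*(b) If $\alpha>1/3$ and $\Theta=I$, it returns $G$ with probability tending to zero.*

*Remark 4.1.* Part (a) needs no eigenvalue bounds and lets $p$ grow arbitrarily slowly. It covers $M=N^\gamma$ for every $\gamma\in(0,1)$. With $M=N/4$, its signal requirement is $N\ge64(d+1)\kappa^{-2}\log p$.

*Remark 4.2.* The value $1/3$ comes from counting tests. A non-edge faces about $p$ tests with mutual correlation about $\alpha$, and survives them with probability about $p^{-(1-\alpha)/\alpha}$. There are about $p^2$ non-edges, and $(1-\alpha)/\alpha=2$ at $\alpha=1/3$.

## 5 Discussion

A sign test needs variation among its statistics in order to remove false edges. That variation can come from dropping observations or, under total positivity, from conditioning on variables. Conditioning can remove at most $p$ directions, which is why the effective sample size without batches is $\min(N,p)$.

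Our upper and lower bounds match in order for every fixed degree bound $d\ge3$. We do not know whether sign rules need the factor $d+1$ when the degree grows. Theorem 4.2 concerns fixed families and unanimous signs, so other functions of the empirical sign pattern might do better when $p<N$. It would also be useful to find a version of Algorithm 1 with practical constants.

## A Gaussian Tools and Proof of Lemma 3.7

Let $\xi,\eta$ be independent standard Gaussian vectors. We use the following bounds.

- **(G1)** With probability at least $1-2e^{-t^2/2}$, all singular values of an $m\times r$ standard Gaussian matrix, $r\le m$, lie within $\sqrt r+t$ of $\sqrt m$ (Davidson and Szarek, 2001).
- **(G2)** If $0\preceq H\preceq I$ has trace $\tau$, then $\Pr(\eta^\top H\eta\le\tau/2)\le e^{-\tau/16}$ (Laurent and Massart, 2000, Lemma 1).
- **(G3)** If $D$ is symmetric and $\|D\|\le1$, then $\Pr(\langle\xi,D\eta\rangle>\|D\|_F\sqrt{2t}+t)\le e^{-t}$.

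For (G3), let $\mu_k$ be the eigenvalues of $D$. For $0<\lambda<1$, the log moment generating function is
$$-\tfrac12\sum_k\log(1-\lambda^2\mu_k^2)\le\frac{\lambda^2\|D\|_F^2}{2(1-\lambda)},$$
and Chernoff's bound gives the claim. The inequalities of Slepian, Sudakov and Bernstein, Gaussian concentration, and the Sauer–Shelah lemma are used in their standard forms (Vershynin, 2018).

*Proof of Lemma 3.7.* Let $g_0,\dots,g_K$ be independent standard normal variables. Slepian's inequality bounds the probability by its value in the equicorrelated case. For any $t\ge0$, that value is
$$\Pr\Big(\sqrt\rho\,g_0\ge\sqrt{1-\rho}\,\max_{k\ge1}g_k\Big)\le e^{-(1-\rho)t^2/(2\rho)}+e^{-K\Pr(g_1>t)}.$$
Take $t^2=2(1-\varepsilon)\log K$. Then $K\Pr(g_1>t)\ge K^{\varepsilon/2}$ for large $K$. ∎

The next fact is known (see Cai et al., 2013). We include a short proof.

**Lemma A.1.** *If $\Theta=I$, $p\to\infty$ and $\log p=o(N)$, then $\max_{i<j}\langle x_i,x_j\rangle/\sqrt{N\log p}\to2$ in probability.*

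*Proof.* The upper bound follows from (G3) with $D=I$ and $t=(2+\varepsilon)\log p$, and a union bound.

For the lower bound, $\|x_i\|^2/N\to1$ uniformly in $i$, in probability. The $\binom p2$ cosines between columns are pairwise independent by rotation invariance. Each has density $c_N(1-t^2)^{(N-3)/2}$ with $c_N\asymp\sqrt N$. Integrating over an interval of length $N^{-1/2}$ shows that each exceeds $a\sqrt{\log p/N}$ with probability at least $p^{-a^2/2-o(1)}$. For $0<a<2$ the expected number of exceedances diverges, and Chebyshev's inequality finishes the proof. ∎

## B Proof of Lemma 3.6

The two conditions give $\min(N,p)\ge C\log p$ and $\min(N,p)^2\ge CN\log p$. By (P3), $d\le\kappa^{-2}\le\min(N,p)/(C\log p)$. For large $C$, it follows that
$$n\ge\frac{\min(N,p)}{20},\qquad b\le40C_0\Big(1+\frac Np\Big)\log p,\qquad w\ge2000,\qquad bw\ge\frac n2, \tag{1}$$
$$q\ge b/800\ge3\log p,\qquad 2d\le\min\{qw,\ N/10\}. \tag{2}$$

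**Step 1: leave-one-out residuals are spread out.** Let $W$ be the union of all blocks and let $V=W\setminus S$. For $k\in V$, let $e_k$ be the unit vector in the direction of $(I-P_{(S\cup W)\setminus\{k\}})x_k$.

Let $H$ be the Gram matrix of the vectors $(I-P_S)x_k$, $k\in V$. The $e_k$ form the normalized dual basis of these vectors. Their Gram matrix is therefore $H^{-1}$ rescaled to unit diagonal.

The matrix $H$ is Wishart with $N-|S|\ge0.9N$ degrees of freedom and scale $\Omega^{-1}=\mathrm{Cov}(X_V\mid X_S)$. Since $|V|\le N/16$, (G1) with $t=0.09\sqrt N$ gives
$$0.36N\,\Omega^{-1}\preceq H\preceq1.8N\,\Omega^{-1}$$
with probability at least $1-p^{-3}$. On this event, (P1) and (P3) yield
$$H^{-1}\preceq\frac{\Omega}{0.36N}\preceq\frac{2\,\mathrm{diag}(\Omega)}{0.36N}\preceq10\,\mathrm{diag}(H^{-1}).$$
Consequently
$$\sum_{k\in V}e_ke_k^\top\preceq10I. \tag{3}$$
The rest of the proof is deterministic.

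**Step 2: a subspace captures few blocks.** For a set $A$ of $q$ blocks, let $U_A$ be their union, and put
$$\Pi_A=P_{S\cup W}-P_{S\cup(W\setminus U_A)}.$$
This is a projection of rank at most $qw$. Its range contains $e_k$ for each $k\in U_A\cap V$.

Give $k\in V$ the weight $h_A(k)=\|\Pi_Ae_k\|^2$, and give $k\in W\cap S$ the weight $h_A(k)=1$. By (2) and (3), the total weight is at most $10qw+2d\le11qw$. Call a block *heavy for $A$* if its weight is at least $w/2$. At most $22q$ blocks are heavy for $A$, and they include the blocks of $A$.

Suppose at most $q/2$ blocks of another $q$-set $A'$ are heavy for $A$. By (3), $\sum_{k\in U_{A'}\cap V}e_ke_k^\top\preceq10\Pi_{A'}$. Hence
$$\|\Pi_A-\Pi_{A'}\|_F^2\ge\mathrm{tr}\big(\Pi_{A'}(I-\Pi_A)\big)\ge\frac1{10}\sum_{k\in U_{A'}}\big(1-h_A(k)\big)\ge\frac{qw}{40}. \tag{4}$$

**Step 3: greedy selection.** A uniformly random $q$-set contains more than $q/2$ blocks heavy for $A$ with probability at most $2^q(22q/b)^{q/2}\le2^{-q}$.

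Select any $A$, discard all such sets, and repeat among the sets that remain. Each round discards at most a fraction $2^{-q}$ of all $q$-sets, so at least $2^q$ sets $A_a$ are selected. Every selected pair satisfies (4). Take $T_a=W\setminus U_{A_a}$. ∎

## C Proof of Theorem 3.5

Fix $ij\notin G$ and write $S=S_{ij}$. Condition on all columns other than $x_i,x_j$, and assume the event of Lemma 3.6. Since $\Theta_{ij}=0$,
$$x_i=m_i+\Theta_{ii}^{-1/2}\xi,\qquad x_j=m_j+\Theta_{jj}^{-1/2}\eta,$$
where $m_i,m_j$ lie in the range of $P_S$, and $\xi,\eta$ are independent standard Gaussian vectors. Thus $\hat\rho_{ij\mid S\cup T_a}$ has the sign of $\langle\xi,u_a\rangle$, where
$$u_a=(I-P_{S\cup T_a})\eta=z+\Pi_{A_a}\eta,\qquad z=(I-P_{S\cup W})\eta .$$
The two summands of $u_a$ are orthogonal.

The rank of $P_{S\cup W}$ is at most $N/4$. By chi-squared concentration, outside an event of probability at most $p^{-3}$,
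$$\|P_{S\cup W}\eta\|\le\|z\|\qquad\text{and}\qquad\|\eta\|^2\le2N .$$
Next apply (G2) to $(\Pi_{A_a}-\Pi_{A_{a'}})^2$. Outside an event of probability at most $4^qe^{-qw/640}\le e^{-q}\le p^{-3}$,
$$\|u_a-u_{a'}\|^2\ge qw/80\qquad\text{for all }a\ne a'.$$

The function $t\mapsto\sqrt{\|z\|^2+t^2}$ has slope at most $1/\sqrt2$ on $[0,\|z\|]$. Therefore $(\|u_a\|-\|u_{a'}\|)^2\le\|u_a-u_{a'}\|^2/2$, and
$$1-\frac{\langle u_a,u_{a'}\rangle}{\|u_a\|\|u_{a'}\|}=\frac{\|u_a-u_{a'}\|^2-(\|u_a\|-\|u_{a'}\|)^2}{2\|u_a\|\|u_{a'}\|}\ge\frac{qw}{640N}.$$

Now condition also on $\eta$ and apply Lemma 3.7 with $\varepsilon=1/2$. The probability that all $\langle\xi,u_a\rangle$ are nonnegative is at most
$$\exp\Big(-\frac{q^2w\log2}{1280N}\Big)+\exp(-2^{q/4})\le2p^{-3}.$$
Here we used (1) and (2), which give $q^2w\ge bn/(1.28\cdot10^6)$, together with $bn\ge10^{10}N\log p$.

The total failure probability for the pair is at most $5p^{-3}$. A union bound over fewer than $p^2/2$ pairs completes the proof. ∎

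## D Proof of Theorem 3.4

Let $ij\in G$, let $R$ be a fixed conditioning set, and put $\rho=\rho_{ij\mid R}$. By (P2), $\rho\ge\kappa$.

Given the columns in $R$, the quantity $\langle x_i,(I-P_R)x_j\rangle$ is distributed as a positive multiple of a sum of $N-|R|$ independent products $YY'$. Here $Y,Y'$ are jointly normal with mean zero, unit variances and correlation $\rho$. At $\lambda=\rho/(1-\rho^2)$,
$$\mathbb E e^{-\lambda YY'}=\big(1+2\lambda\rho-\lambda^2(1-\rho^2)\big)^{-1/2}=\sqrt{1-\rho^2}.$$
Markov's inequality gives
$$\Pr(\hat\rho_{ij\mid R}\le0)\le e^{-\kappa^2(N-|R|)/2}. \tag{5}$$

There are at most $p^{2d+2}2^b$ triples $(ij,S,T)$, and each has $|S\cup T|\le N/2$. By Condition 3.1 and (1), $\kappa^2N/4\ge(2d+3)\log p+b$ for large $C$. A union bound finishes the proof. ∎

## E Proof of Theorem 4.1

The hypothesis implies $p=o(N)$. By (G1), with probability tending to one the sample covariance matrix satisfies $\|\hat\Sigma-I\|\le\delta:=5\sqrt{p/N}$, and $\delta\to0$.

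For a pair $ij$ and $k\ne i,j$, put $a_k=\langle x_i,x_k\rangle/\sqrt N$ and $a'_k=\langle x_j,x_k\rangle/\sqrt N$. On the event above, $\|a\|^2,\|a'\|^2\le N\delta^2=25p$. Hence, uniformly in $i$, $j$ and $S$,
$$\langle x_i,P_Sx_j\rangle=a_S^\top(\hat\Sigma_{SS})^{-1}a'_S=\sum_{k\in S}a_ka'_k+o(p).$$
The maximum over $S$ of the last sum is $\sum_k(a_ka'_k)_+$.

Given $x_i,x_j$, the pairs $(a_k,a'_k)$ are independent centered normal vectors. Their covariance is the $\{i,j\}$ block of $\hat\Sigma$. Whenever that block is within $\delta$ of $I$, we have $\mathbb E(a_ka'_k)_+=1/\pi+o(1)$. Bernstein's inequality bounds the probability of a deviation of $\varepsilon p$ in the sum by $2e^{-c_\varepsilon p}$. A union bound therefore gives, uniformly over pairs,
$$\min_S\langle x_i,(I-P_S)x_j\rangle=\langle x_i,x_j\rangle-(1+o_P(1))\,p/\pi .$$
Both claims now follow from Lemma A.1. ∎

## F Proof of Theorem 4.2

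### F.1 Proof of Lemma 4.3

We adapt the classical chaining argument for VC classes. Condition on the columns other than $x_i,x_j$. Since $\mathrm{tr}(P_SP_{S'})\ge|S\cap S'|$,
$$\|P_S-P_{S'}\|_F^2\le|S\triangle S'|,\qquad\|P_S-P_{S'}\|\le1.$$

Let $m=\lceil\log_2(p/v)\rceil$. For $0\le k\le m$, choose a maximal subfamily $\mathcal N_k\subseteq\mathcal F_{ij}$ with pairwise Hamming distances at least $2^{-k}p$.

Haussler (1995) proved that a family of subsets of $[p]$ with VC dimension at most $v$ and pairwise distances at least $\varepsilon p$ has at most $e(v+1)(2e/\varepsilon)^v$ members. Thus $\log|\mathcal N_k|\le4v(k+1)$. Put $\mathcal N_{-1}=\{\emptyset\}$ and $\mathcal N_{m+1}=\mathcal F_{ij}$. The Sauer–Shelah bound $|\mathcal F_{ij}|\le(ep/v)^v$ extends the estimate to $k=m+1$.

By maximality, each $S\in\mathcal F_{ij}$ has a chain $\emptyset=S_{-1},S_0,\dots,S_{m+1}=S$ with $S_k\in\mathcal N_k$ and $|S_{k-1}\triangle S_k|\le3\cdot2^{-k}p$. There are at most $e^{8v(k+1)}$ possible links at step $k$. Apply (G3) to each of them with $t_k=11v(k+1)$. The total failure probability is at most $\sum_{k\ge0}e^{-3v(k+1)}\le2p^{-3}$. Otherwise, for every $S\in\mathcal F_{ij}$,
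$$\langle x_i,P_Sx_j\rangle\le\sum_{k=0}^{m+1}\Big(\sqrt{6\cdot2^{-k}p\,t_k}+t_k\Big)\lesssim\sqrt{vp}+v(m+2)^2\lesssim\sqrt{vp}.$$
The last step uses $(m+2)^2\lesssim\sqrt{p/v}$. ∎

### F.2 Proof of Lemma 4.4

**The model.** Let $h$ be the largest integer with $2\cdot4^h\le v$, and put $L=4^h\ge v/8$. Build a binary tree of depth $2h$ with root $j$, placing its $2L-2$ other nodes in the shattered set. Let $X_j$ be standard normal. Each child is $r$ times its parent plus independent $\mathcal N(0,1-r^2)$ noise. We take $r=2^{-1/4}$ in the first $h$ generations and $r=2^{-3/4}$ in the last $h$.

Let $X_i$ be $3\kappa_0X_j$ plus independent standard normal noise. All remaining variables are independent standard normals.

Each tree edge has $-\Theta_{kl}=r/(1-r^2)\ge0.9$. Each tree node has $\Theta_{kk}=1+\sum r^2/(1-r^2)$, summed over its tree edges, with an extra $9\kappa_0^2$ at $j$. This is at most $9$. Also $\Theta_{ii}=1$ and $\Theta_{ij}=-3\kappa_0$. The model is therefore an MTP₂ forest with $d\le3$, $\kappa\ge\kappa_0$ and $\Sigma_{kk}\Theta_{kk}\le9$.

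**Population residuals.** Let $\Gamma$ be the covariance matrix of the $L$ leaves. Their own noise terms give $\Gamma\succeq I/2$. Each leaf has $2^{t-1}$ other leaves whose last common ancestor with it lies $t$ generations up. So all rows of $\Gamma$ have the same sum,
$$\Lambda=1+\sum_{t=1}^h2^{t-1}2^{-3t/2}+\sum_{t=h+1}^{2h}2^{t-1}2^{-h-t/2}<4 .$$
Each leaf has covariance $L^{-1/2}$ with $X_j$. In the regression of $X_j$ on all leaves, every coefficient thus equals $1/(\Lambda\sqrt L)$.

The regression on a subset $A$ of leaves is obtained by further regressing the omitted leaves on $A$. By (P1), this can only increase the coefficients on $A$. Hence the coefficient vector $\beta_A$ is at least $1/(4\sqrt L)$ on $A$, and it is zero elsewhere.

The Varshamov–Gilbert lemma (Massart, 2007, Lemma 4.7) gives a family $\mathcal A$ of at least $e^{L/8}$ sets of leaves with pairwise Hamming distances at least $L/4$. By shattering, each $A\in\mathcal A$ extends to some $S_A\in\mathcal F_{ij}$ whose other elements are all isolated nodes. Let $R_A=X_j-\mathbb E[X_j\mid X_{S_A}]$. For distinct $A,A'\in\mathcal A$,
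$$\mathrm{Var}(R_A-R_{A'})\ge\tfrac12\|\beta_A-\beta_{A'}\|^2\ge1/128. \tag{6}$$

**Sample residuals.** Put $\varepsilon=2\sqrt{c_1}$. Equip the space of linear combinations of $(X_k)_{k\ne i}$ with the standard deviation norm $\|\cdot\|_\Sigma$. By (G1), with probability tending to one, every $Y$ in this space has a data vector of length between $(1-\varepsilon)\sqrt N\|Y\|_\Sigma$ and $(1+\varepsilon)\sqrt N\|Y\|_\Sigma$. Condition on the columns other than $x_i$, and assume this event.

Let $u_A=(I-P_{S_A})x_j$, and let $\hat R_A$ be the linear combination whose data vector is $u_A$. The least squares property gives $\|\hat R_A\|_\Sigma\le\frac{1+\varepsilon}{1-\varepsilon}\|R_A\|_\Sigma$. Moreover, $\hat R_A-R_A$ is orthogonal to $R_A$, and $\|R_A\|_\Sigma\le1$. Hence
$$\|\hat R_A-R_A\|_\Sigma^2\le4\varepsilon/(1-\varepsilon)^2.$$
For small $c_1$, (6) now yields
$$\|u_A-u_{A'}\|\ge\sqrt N/20\quad(A\ne A'),\qquad\|u_A\|^2\le2N .$$

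**Reversing the sign.** Write $x_i=3\kappa_0x_j+\xi$, where $\xi$ is standard Gaussian and independent of the other columns. Then
$$\langle x_i,(I-P_{S_A})x_j\rangle=3\kappa_0\|u_A\|^2+\langle\xi,u_A\rangle\le6c_2\sqrt{8NL}+\langle\xi,u_A\rangle .$$
Sudakov's inequality gives $\mathbb E\min_{A\in\mathcal A}\langle\xi,u_A\rangle\le-2c_3\sqrt{NL}$ for an absolute $c_3>0$. This minimum is $\sqrt{2N}$-Lipschitz in $\xi$. It is therefore at most $-c_3\sqrt{NL}$ with probability at least $1-e^{-c_3^2L/4}$, which tends to one. If $6\sqrt8\,c_2<c_3$, the edge $ij$ is then deleted. ∎

### F.3 Completion of the Proof

Choose $c_4\in(0,1)$ with $C_1\sqrt{2c_4}\le1$, and decrease $c_1$ so that $c_1\le c_4$. Put
$$\kappa_0^2=\frac{c\log p}{\min(N,p)},\qquad v_0=\Big\lceil\frac{c_4N\log p}{p}\Big\rceil ,$$
where $c=\min\{c_2^2c_4,\ c_1/4\}$. Note that $\kappa_0\to0$. For each $p$, one of three cases holds.

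*Case 1: $p\le c_1N$ and every $\mathcal F_{ij}$ has VC dimension at most $v_0$.* Take $\Theta=I$. Here $v_0\ge\log p$, so Lemma 4.3 applies with $v=\min(v_0,p)$. With probability at least $1-1/p$, every tested set of every pair satisfies $\langle x_i,P_Sx_j\rangle\le\sqrt{N\log p}$. By Lemma A.1, with probability tending to one the pair with the largest inner product is retained as a false edge.

*Case 2: $p\le c_1N$ and some $\mathcal F_{ij}$ has larger VC dimension.* That family shatters a set of size $v_0\ge\log p$, and $\kappa_0^2\le c_2^2v_0/N$. Lemma 4.4 supplies the model.

*Case 3: $p>c_1N$.* We use the standard single-edge argument. For each pair $e$, let $\mathbb P_e$ be the law of the sample when $e$ has correlation $\kappa_0$ and the covariance is otherwise the identity. Let $\mathbb P_0$ be the law under $\Theta=I$. The likelihood ratio $d\mathbb P_e/d\mathbb P_0$ has second moment $(1-\kappa_0^2)^{-N}\le e^{2\kappa_0^2N}\le\sqrt p$ under $\mathbb P_0$. The events $\{\hat G_{\mathcal F}=\{e\}\}$ are disjoint, so two applications of Cauchy–Schwarz give
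$$\binom p2^{-1}\sum_e\mathbb P_e(\hat G_{\mathcal F}=\{e\})\le p^{1/4}\binom p2^{-1/2}\to0 .$$
Choose the pair with the smallest success probability. ∎

## G Proof of Theorem 4.5

We may draw the batches for all possible tests $(i,j,S,k)$ in advance, independently of the data.

**Part (a).** There are at most $p^{d+3}$ possible tests through level $d$. Each conditions on at most $d+1\le M/2$ variables. By (5) with $M$ in place of $N$, the probability that any of them deletes a true edge is at most $p^{d+3}e^{-\kappa^2M/4}\le1/p$.

Fix a non-edge $ij$ and let $S=\mathrm{adj}_i(G)$. There are $K\ge p/2-2$ nodes $k\notin S\cup\{i,j\}$. Let $B_k$ be the batch of the test $(i,j,S,k)$. Let $u_k\in\mathbb R^N$ be the residual of $x_j$ on $S\cup\{k\}$ within $B_k$, padded with zeros.

The column $x_i$ is a linear combination of the columns in $S$ plus $\Theta_{ii}^{-1/2}\xi$, where $\xi$ is standard Gaussian and independent of all other columns. So test $k$ has the sign of $\langle\xi,u_k\rangle$.

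Let $f_{kl}$ be the fraction of $\|u_k\|^2$ carried by the coordinates in $B_l$. By Cauchy–Schwarz, the cosine between $u_k$ and $u_l$ is at most $\sqrt{f_{kl}f_{lk}}$.

Fix $\alpha<\alpha'<\rho<1/3$. For $k\ne l$, Hoeffding's inequality for sampling without replacement gives $|B_k\cap B_l|\le\alpha'M$ with probability $1-e^{-\Omega(M)}$. Given the batches, rotation invariance makes $u_k/\|u_k\|$ uniform on the unit sphere of $\mathbb R^{B_k}$. Chi-squared concentration then gives $f_{kl}\le\rho$ with probability $1-e^{-\Omega(M)}$. Since $\log p=o(M)$, these bounds hold for all $i,j,k,l$ at once with probability tending to one.

Choose $\varepsilon$ with $(1-\varepsilon)(1-\rho)/\rho>2$. Apply Lemma 3.7 conditionally on the batches and the columns other than $x_i$. The probability that all cosines for the pair $ij$ are at most $\rho$ and yet all its $K$ tests are nonnegative is $o(p^{-2})$.

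With probability tending to one, therefore, no true edge is deleted through level $d$, and each non-edge $ij$ is deleted by level $|\mathrm{adj}_i(G)|$. Thus $\hat G=G$ after level $d$, and no later test is eligible.

**Part (b).** A deletion at level $\ell\ge1$ leaves at least $\ell$ edges at node $i$. The output can therefore be empty only if level $0$ deletes every edge.

Level $0$ has at most $p^3$ tests. The test with node $k$ and batch $B$ has the sign of $\langle x_i,x_j\rangle-\langle x_i,Qx_j\rangle$, where $Q$ projects onto the span of $x_k$ and the coordinate vectors outside $B$. This projection has rank $N-M+1$ and is independent of $x_i,x_j$.

Apply (G3) with $t=(3+\varepsilon)\log p$. With probability tending to one, all these tests satisfy
$$\langle x_i,Qx_j\rangle\le\Big(\sqrt{(6+2\varepsilon)(1-\alpha)}+o(1)\Big)\sqrt{N\log p}.$$
For $\alpha>1/3$ and small $\varepsilon$, the leading constant is below $2$. By Lemma A.1, the pair with the largest inner product survives level $0$ with probability tending to one. The output is then not the empty graph. ∎
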